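# Worst-Case Acceleration of Span Methods for Nonexpansive Operators Requires Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for a nonexpansive operator $T$ on a Hilbert space in which each step is a linear combination of the displacements $Tx^i-x^i$ computed so far. If the negative coefficients used in $n$ steps have total size at most $B$, the best dimension-free bound on the residual has the exact order $1/\min\{n,\sqrt n+B\}$. In particular, no combination of extrapolation, inertia and conjugate directions with nonnegative parameters improves the Krasnosel'skii–Mann order $n^{-1/2}$. One orthogonal matrix, depending only on $n$ and $B$, gives the lower bound for all coefficients, even if they are unbounded and are chosen with full knowledge of $T$. We also find the exact orders for methods with limited anchoring, and for a class of bounded-step methods whose negative coefficients have limited range. Finally, we obtain a lower bound for the extrapolated sequential constraint method of Prangprakhon and Nimana on a problem with $O(n)$ subspace constraints.

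**Keywords:** Conjugate gradient direction · Extrapolation · Fixed point · Halpern iteration · Lower bound

## 1 Introduction

This paper concerns the following problem in a real Hilbert space $\mathcal H$.

**Problem 1.** Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$, let $x^0\in\mathcal H$, and put $R:=\operatorname{dist}(x^0,\operatorname{Fix}T)$. Generate $x^1,\dots,x^n$ so that
$$\operatorname{res}_n:=\min_{0\le k\le n}\|Tx^k-x^k\|$$
is as small as possible.

Typical operators are a Douglas–Rachford operator and a sweep $T=T_m\cdots T_1$ of metric projections. The basic algorithm is the *Krasnosel'skii–Mann method* (KM)
$$x^{k+1}=\tfrac12(x^k+Tx^k),\tag{1}$$
which gives $\operatorname{res}_n\le 2R/\sqrt{n+1}$.

Two devices are widely used to speed up such iterations. The first is *extrapolation*, a long adaptive step along $Tx^k-x^k$; see Gearhart and Koshy [8] and Cegielski and Censor [2]. The second reuses earlier steps, through *inertia* [1, 17] or a *conjugate gradient direction* [6, 13]. Prangprakhon and Nimana [20] combined both devices to solve a variational inequality for a strongly monotone, Lipschitz operator $F$ over $\bigcap_i\operatorname{Fix}T_i$. Indexed from zero, their method ESCoM-CGD reads
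$$
\begin{cases}
y^k=x^k+\mu\beta_kd^k,\qquad d^0=-F(x^0),\\
x^{k+1}=T_m\big(y^k+\lambda_k\sigma(y^k)(Ty^k-y^k)\big),\\
d^{k+1}=-F(x^{k+1})+\varphi_{k+1}d^k,
\end{cases}\tag{2}
$$
where $\sigma>0$ is the step-size function of [2]. They proved strong convergence and observed a speed-up numerically. This raises the question of whether these devices can improve the worst-case order.

A better order is possible. Halpern's method [12] has residual $O(R/n)$ [22]. Lieder [15] and Kim [14] obtained the bound $2R/(n+1)$, and Park and Ryu [19] proved it optimal.

Lower bounds of order $n^{-1/2}$ are known for restricted classes. They cover the proximal point method [11], KM with variable relaxation in normed spaces [3], and stationary methods with fixed memory for monotone equations [10]. The last of these is the closest earlier work. Negative parameters are also known to stabilize gradient descent–ascent [9, 23], and a lower bound for the heavy-ball method in smooth convex minimization appears in [16].

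Variable coefficients together with memory make the question harder, because the usual planar counterexample stops working. Let $T$ be the quarter turn of $\mathbb R^2$ and let $x^k=T^kx^0$ for $k\le3$. One more step with nonnegative coefficients reaches the solution:
$$x^3+\tfrac12(Tx^0-x^0)+\tfrac12(Tx^3-x^3)=0 .$$

Our main contribution is a lower bound that permits arbitrary memory and arbitrary, adaptively chosen coefficients (Theorem 1). It yields the three sharp orders in Table 1. The first shows that the order $1/n$ requires, on average, a fixed amount of negative weight in every step. To our knowledge this is new even for $B=0$.

**Table 1.** Optimal dimension-free order of $\operatorname{res}_n/R$.

| Reference | Class of methods | Order |
|---|---|---|
| [11] | method (1) | $n^{-1/2}$ |
| [14, 15, 19] | all span methods | $n^{-1}$ |
| **Theorem 2** | total negative weight at most $B$ | $1/\min\{n,\sqrt n+B\}$ |
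| **Theorem 3** | nonnegative steps, anchoring with $\prod(1-\beta_k)\ge W$ | $W/\sqrt n+1/n$ |
| **Theorem 4** | bounded steps, negative weights offset within lag $\ell$ | $1/\sqrt{n\ell}$ |

The proof represents iterates by polynomials, as is classical [18]. The new point is that nonnegative steps force these polynomials to obey an exponential bound throughout a complex sector. A maximum principle then prevents them from being small on the unit circle.

Section 2 collects the tools. Section 3 proves the lower bound and the three sharp orders. Section 4 treats projection sweeps and method (2), and Section 5 concludes.

## 2 Preliminaries

We write $v^k:=Tx^k-x^k$ and $\alpha^\pm:=\max\{\pm\alpha,0\}$. For a polynomial $f$, the Euclidean norm of its coefficient vector is $\|f\|_2$. It equals the $L^2$ norm of $f$ for normalized arc length on the unit circle.

**Fact 1.** For method (1), $\operatorname{dist}(x^k,\operatorname{Fix}T)\le R$ and $\|v^k\|\le2R/\sqrt{k+1}$.

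Indeed, $\|v^k\|$ is nonincreasing, and $\|x^{k+1}-\bar u\|^2\le\|x^k-\bar u\|^2-\frac14\|v^k\|^2$ for all $\bar u\in\operatorname{Fix}T$.

**Fact 2** (see [21, Chapters 1 and 2]).

(i) A function that is subharmonic on a bounded plane domain, upper semicontinuous on its closure and nonpositive on its boundary is nonpositive throughout. The same holds for $\{|\zeta|>1\}\cup\{\infty\}$.

(ii) A continuous function on the unit circle has a continuous harmonic extension to $\{|\zeta|\ge1\}\cup\{\infty\}$. Its value at $\zeta$ is an average of the boundary values, with a probability density bounded by $(|\zeta|+1)/(|\zeta|-1)$.

The next lemma is the known potential argument for Halpern's method [5, 15, 19], with a shifted index.

**Lemma 1.** Let $s>0$, $s_k:=s+k$ and $x^{k+1}=(x^0+s_kTx^k)/(s_k+1)$. Then
$$s_k\|v^k\|\le2R+s\|v^0\|.$$
If $s=1$, then also $(k+1)\|v^k\|\le2R$ and $k\|v^k\|\le2\|x^k-x^0\|$.

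*Proof.* Put $\Phi_k:=\frac12s_k(s_k-1)\|v^k\|^2-s_k\langle v^k,x^k-x^0\rangle$. The identities
$$x^{k+1}-x^k=v^k-\frac{x^{k+1}-x^0}{s_k}=\frac{s_kv^k-(x^k-x^0)}{s_k+1}$$
and the nonexpansivity of $T$ give
$$\frac{\Phi_{k+1}-\Phi_k}{s_k(s_k+1)}=\langle v^{k+1}-v^k,x^{k+1}-x^k\rangle+\tfrac12\|v^{k+1}-v^k\|^2\le0 .$$
For $\bar u\in\operatorname{Fix}T$ we have $\langle v^k,\bar u-x^k\rangle\ge\frac12\|v^k\|^2$. Hence
$$\tfrac12s_k^2\|v^k\|^2-Rs_k\|v^k\|\le\Phi_k\le\Phi_0=\tfrac12s(s-1)\|v^0\|^2 .$$
This proves the first two estimates. The third follows from $\Phi_k\le0$ when $s=1$. ∎

We now define the test problem. For integers $n,L\ge1$, put $N:=n+L+1$. On $\mathbb R^N$, with basis $e_0,\dots,e_{N-1}$, let
$$Ue_j:=e_{j+1\bmod N},\qquad \Delta:=U-Id,\qquad u:=L^{-1/2}(e_0+\dots+e_{L-1}).\tag{3}$$
Then $U$ is orthogonal and $\operatorname{dist}(u,\operatorname{Fix}U)\le\|u\|=1$.

**Lemma 2.** Let $p$ be a real polynomial of degree at most $n$, and put $f(\zeta):=(\zeta^L-1)p(\zeta-1)$. Then
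$$\|\Delta p(\Delta)u\|=L^{-1/2}\|f\|_2.$$
If $L=n+1$ and $p(0)=1$, this number is at least $1/(2n)$.

*Proof.* We have $\Delta p(\Delta)u=L^{-1/2}f(U)e_0$ and $\deg f<N$, which gives the identity. For the second claim, the $n+1$ coefficients of $q(\zeta):=p(\zeta-1)$ sum to one. Since $\zeta^Lq$ and $q$ share no monomial, $\|f\|_2^2=2\|q\|_2^2\ge2/(n+1)$. ∎

## 3 Algorithms and Complexity Results

Every method with $x^{k+1}\in x^0+\operatorname{span}\{v^0,\dots,v^k\}$ has the following form.

> **Algorithm 1: General span method**
>
> **Initialization.** Choose $x^0\in\mathcal H$.
>
> **Iterative steps.** For $k=0,\dots,n-1$:
>
> **Step 1.** Compute $v^k=Tx^k-x^k$ and select real numbers $\alpha_{k,0},\dots,\alpha_{k,k}$.
>
> **Step 2.** Set $x^{k+1}:=x^k+\sum_{i=0}^k\alpha_{k,i}v^i$.

The *negative weight* of a run is $\sum_{k<n}\sum_{i\le k}\alpha_{k,i}^-$. We place no restriction on how the coefficients are selected.

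**Remark 1.** (i) The following updates have negative weight zero whenever $\lambda_k,\theta_k,\varphi_k\ge0$:

- extrapolated steps $x^{k+1}=x^k+\lambda_kv^k$;
- heavy-ball steps $x^{k+1}=x^k+\lambda_kv^k+\theta_k(x^k-x^{k-1})$;
- conjugate direction steps $x^{k+1}=x^k+\lambda_kd^k$, with $d^k=v^k+\varphi_kd^{k-1}$;
- inertial steps $y^k=x^k+\theta_k(x^k-x^{k-1})$, $x^{k+1}=y^k+\lambda_k(Ty^k-y^k)$, when both $x^k$ and $y^k$ are counted as iterates.

Here $x^{-1}=x^0$ and $d^{-1}=0$. The same is true of any mixture of these updates.

(ii) Halpern's method, which is Lemma 1 with $s=1$, has
$$\alpha_{k,k}=\frac{k+1}{k+2},\qquad \alpha_{k,i}=-\frac{i+1}{(k+1)(k+2)}\quad(i<k).$$
In each step the coefficients sum to $1/2$, and the negative weight is less than $1/2$.

We prepare the lower bound with three lemmas. For $h>0$, define the sector
$$S_h:=\{w\in\mathbb C:\ 3|\operatorname{Im}w|\le\operatorname{Re}w-h\}.$$
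The first lemma interpolates a recursion by a delay equation. It then examines a point of maximal modulus, in the manner of Razumikhin's stability method.

**Lemma 3.** Let $h>0$ and $\delta_{k,i},\alpha_{k,i}\ge0$. For $0\le j\le n$, define polynomials by $G^j_k=0$ for $k<j$, $G^j_j=1$, and
$$G^j_{k+1}(w)=G^j_k(w)+\sum_{i\le k}(\delta_{k,i}+\alpha_{k,i}w)G^j_i(w)\qquad(j\le k<n).$$
Define $0=t_0\le\dots\le t_n$ by $e^{ht_k}=G^0_k(h)$. Then
$$|G^j_k(w)|\le e^{(t_k-t_j)\operatorname{Re}w}\qquad(w\in S_h,\ j\le k\le n).$$

*Proof.* Fix $j$ and $w\in S_h$, and put $\rho:=\operatorname{Re}w$. By continuity we may assume $\rho>h$.

If $t_{k+1}=t_k$, all coefficients of step $k$ vanish. Otherwise put
$$\pi_{k,i}:=\frac{(\delta_{k,i}+\alpha_{k,i}h)e^{ht_i}}{e^{ht_{k+1}}-e^{ht_k}},\qquad w_{k,i}:=h\,\frac{\delta_{k,i}+\alpha_{k,i}w}{\delta_{k,i}+\alpha_{k,i}h},$$
with $w_{k,i}:=h$ when $\pi_{k,i}=0$. The weights $\pi_{k,i}$ are nonnegative and sum to one over $0\le i\le k$. Each $w_{k,i}$ lies on the segment $[h,w]$.

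Let $P$ be the continuous function on $[t_j,t_n]$ that satisfies $P(t_k)=G^j_k(w)$ and is affine in $e^{h\tau}$ on each $[t_k,t_{k+1}]$. Put $Q(\tau):=e^{-\rho(\tau-t_j)}P(\tau)$. For $t_k<\tau\le t_{k+1}$, its left derivative is
$$Q'(\tau)=-\rho Q(\tau)+\sum_{i=j}^k\pi_{k,i}w_{k,i}e^{-(\rho-h)(\tau-t_i)}Q(t_i).\tag{4}$$
Let $M:=\max|Q|\ge Q(t_j)=1$. Since $|w_{k,i}|\le|w|\le2\rho$, equation (4) shows that $Q$ is Lipschitz with constant $3\rho M$.

Suppose that $|Q(\tau)|=M$ at some $\tau>t_j$, and choose $k$ with $t_k<\tau\le t_{k+1}$. For $j\le i\le k$, put $\tau_i:=\tau-t_i>0$ and $z_i:=Q(t_i)/Q(\tau)$. Then
$$|z_i|\le1,\qquad|\operatorname{Im}z_i|\le|z_i-1|\le3\rho\tau_i .$$
As $w\in S_h$, it follows that
$$\operatorname{Re}(w_{k,i}z_i)\le\rho+3\rho\tau_i|\operatorname{Im}w|\le\rho\big(1+(\rho-h)\tau_i\big)<\rho e^{(\rho-h)\tau_i}.$$
Now (4) gives $\operatorname{Re}\big(Q'(\tau)/Q(\tau)\big)<0$. Thus $|Q|>M$ immediately to the left of $\tau$, which is impossible. The maximum is therefore attained at $t_j$, and $M=1$. ∎

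Next we admit negative coefficients and second-order terms.

**Lemma 4.** Let $p_0=1$ and
$$p_{k+1}(w)=p_k(w)+\sum_{i\le k}(\delta_{k,i}+\alpha_{k,i}w+\gamma_{k,i}w^2)p_i(w)\qquad(0\le k<n),$$
where the coefficients are real and satisfy
$$\delta_{k,i}\ge0,\qquad\sum_{k,i}\alpha_{k,i}^-\le B,\qquad\sum_{k,i}|\gamma_{k,i}|\le D.\tag{5}$$
Put $E(s):=Bs+Ds^2$. For each $h>0$ and $k\le n$, there is $t\ge0$ such that $p=p_k$ satisfies
$$|p(h)|\ge(2-e^{E(h)})e^{th},\qquad |p(w)|\le e^{t\operatorname{Re}w+E(|w|)}\quad(w\in S_h).\tag{6}$$

*Proof.* Take $G^j_k$ and $t_k$ from Lemma 3 for the coefficients $\delta_{k,i}$ and $\alpha^+_{k,i}$. By linearity,
$$p_k=G^0_k+\sum_{j<k}G^{j+1}_kq_j,\qquad q_j(w):=\sum_{i\le j}(-\alpha^-_{j,i}w+\gamma_{j,i}w^2)p_i(w).$$
Fix $w\in S_h$ and put
$$\rho:=\operatorname{Re}w,\qquad\varepsilon_j:=\sum_{i\le j}\big(\alpha^-_{j,i}|w|+|\gamma_{j,i}||w|^2\big),\qquad\Pi_k:=\prod_{j<k}(1+\varepsilon_j).$$
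We show by induction that $|p_k(w)|\le\Pi_ke^{\rho t_k}$. If this holds for all indices below $k$, then $|q_j(w)|\le\varepsilon_j\Pi_je^{\rho t_{j+1}}$ for $j<k$. Lemma 3 gives
$$|p_k(w)-G^0_k(w)|\le e^{\rho t_k}\sum_{j<k}\varepsilon_j\Pi_j=(\Pi_k-1)e^{\rho t_k}.$$
Since $|G^0_k(w)|\le e^{\rho t_k}$, the induction is complete. Both parts of (6) now follow with $t=t_k$, because $\Pi_k\le e^{E(|w|)}$ and $G_k^0(h)=e^{ht_k}$. ∎

The third lemma is an estimate of Phragmén–Lindelöf type.

**Lemma 5.** Let $L\ge10(\sqrt{n+4D}+B)$ be an integer, and put $h:=e^{1/L}-1$. Suppose that a polynomial $p$ of degree at most $n$ satisfies (6) for some $t\ge0$. Then $f(\zeta):=(\zeta^L-1)p(\zeta-1)$ satisfies
$$\|f\|_2\ge\frac1{30\sqrt L}.$$

*Proof.* We have $L\ge10$, so $1/L\le h\le1.06/L$ and $E(h)\le0.11$. Hence $|p(h)|\ge0.88e^{t/L}$. Put $\varepsilon:=\sqrt{3L}\,\|f\|_2>0$. Since $e^{-2.8}/\sqrt3>1/30$, it suffices to show that $\log(1/\varepsilon)\le2.8$. We may assume $\varepsilon\le1$.

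*A subharmonic function.* Let $V\ge0$ be the harmonic extension of $\frac12\log(1+|f|^2/\varepsilon^2)$ from the unit circle to its exterior. At $e^{1/L}$, the density in Fact 2(ii) is at most $2L+1\le3L$. Jensen's inequality therefore gives $V(e^{1/L})\le\frac12\log2$.

For $z=\xi+\mathrm i\eta$ with $\xi\ge0$, define
$$\Psi(z):=\log\frac{|f(e^z)|}{\varepsilon}-V(e^z)-(t+L)\xi .$$
This function is upper semicontinuous, and it is subharmonic for $\xi>0$. It satisfies
$$\Psi(1/L)\ge\log\frac1\varepsilon+\log\big(0.88(1-e^{-1})\big)-\tfrac12\log2\ge\log\frac1\varepsilon-1.\tag{7}$$
The function $\log|\zeta^{-n-L}f(\zeta)/\varepsilon|-V(\zeta)$ is subharmonic outside the unit disc, including at infinity, and is nonpositive on the circle. By Fact 2(i),
$$\Psi(z)\le(n-t)\xi.\tag{8}$$
If $t\ge n$, then (7) and (8) finish the proof. Assume from now on that $t<n$.

*Boundary estimates.* Consider the polygon
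$$\Omega:=\{\xi+\mathrm i\eta:\ |\eta|<1/10,\ \ 0<\xi<2/L+5|\eta|\},$$
which contains $1/L$. On its vertical side and its two horizontal sides, (8) gives
$$\Psi(z)\le n\xi=10n\,\xi|\eta|\le0.1L^2\xi|\eta|.\tag{9}$$

Now let $z$ lie on a slanted side, so that $\xi=2/L+5|\eta|\le0.7$, and put $w:=e^z-1$. Since $|\eta|\le1/10$,
$$1+\operatorname{Re}w-3|\operatorname{Im}w|=e^\xi(\cos\eta-3|\sin\eta|)\ge e^{2/L}(1+5|\eta|)(1-3.05|\eta|)\ge e^{2/L}.$$
Thus $w\in S_h$. We also have $|z|\le1.02\xi$. The inequality $e^s-1\le s+s^2$ on $[0,1]$ then gives $\operatorname{Re}w\le\xi+\xi^2$ and $|w|\le2\xi$. Moreover, $|e^{Lz}-1|e^{-L\xi}\le1+e^{-2}\le1.14$. By (6),
$$\Psi(z)\le\log\frac{1.14}\varepsilon+2B\xi+(n+4D)\xi^2\le\log\frac{1.14}\varepsilon+0.2L\xi+0.01L^2\xi^2 .$$
Using $1\le L\xi/2$ and $\xi^2=2\xi/L+5\xi|\eta|$, we obtain
$$\Psi(z)\le\Big(\tfrac12\log\frac{1.14}\varepsilon+0.22\Big)L\xi+0.1L^2\xi|\eta|.\tag{10}$$
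In view of (9), inequality (10) holds on all of $\partial\Omega$.

*A harmonic majorant.* Put $g(z):=z\sqrt{4L^{-2}-z^2}$, with the principal square root. This function is holomorphic in $\Omega$ and continuous on $\overline\Omega$. For $\xi,\eta>0$, the square root equals $a-\mathrm ib$ with $a,b>0$ and $ab=\xi\eta$. Hence
$$\operatorname{Re}g(z)=\xi a+\eta b\ge2\sqrt{\xi\eta ab}=2\xi\eta .$$
By symmetry and continuity, $\operatorname{Re}g\ge2\xi|\eta|$ on $\overline\Omega$. So we may replace the last term of (10) by $0.05L^2\operatorname{Re}g(z)$, which makes the right-hand side harmonic.

Fact 2(i) extends the resulting inequality to $z=1/L$, where $L^2g(1/L)=\sqrt3$. Therefore
$$\Psi(1/L)\le\tfrac12\log\frac{1.14}\varepsilon+0.22+0.05\sqrt3\le\tfrac12\log\frac1\varepsilon+0.4 .$$
Together with (7), this gives $\log(1/\varepsilon)\le2.8$. ∎

We can now prove the main lower bound.

**Theorem 1.** Let $n\ge1$ and $B,D\ge0$, and let $L\ge10(\sqrt{n+4D}+B)$ be an integer. Take $\Delta$ and $u$ from (3). Suppose that $z^0=u$ and
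$$z^{k+1}=z^k+\sum_{i\le k}\big(\delta_{k,i}Id+\alpha_{k,i}\Delta+\gamma_{k,i}\Delta^2\big)z^i\qquad(0\le k<n),\tag{11}$$
with any real coefficients satisfying (5). Then
$$\|Uz^k-z^k\|\ge\frac1{30L}\qquad(0\le k\le n).$$

*Proof.* We have $z^k=p_k(\Delta)u$, with $p_k$ as in Lemma 4. The second-order terms can raise the degree of $p_k$ to $2k$, so we first check that Lemma 5 tolerates this.

In its proof, the degree enters only through (8). For degree at most $2n$, that inequality becomes $\Psi(z)\le(2n-t)\xi$, and we may assume $t<2n$. The quantities $n$ and $n+4D$ in the boundary estimates are then at most doubled. Thus (10) holds with $0.24$ and $0.2$ in place of $0.22$ and $0.1$, and
$$\Psi(1/L)\le\tfrac12\log\frac{1.14}{\varepsilon}+0.24+0.1\sqrt3\le\tfrac12\log\frac1\varepsilon+0.48 .$$
The Poisson density is at most $2L+1\le2.1L$, so the same argument applies with $\varepsilon:=\sqrt{2.1L}\,\|f\|_2$. By (7), $\log(1/\varepsilon)\le2.96$. Since $e^{-2.96}/\sqrt{2.1}>1/30$, we again have $\|f\|_2\ge1/(30\sqrt L)$.

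The identity in Lemma 2 needs only $\deg f<N$. It therefore proves the assertion whenever $\deg p_k\le n$, and for all $p_k$ if the shift in (3) acts on $\mathbb R^{2n+L+1}$. ∎

*Dimension convention.* Theorem 1 is to be read with $N=2n+L+1$ in (3) when some $p_k$ has degree greater than $n$. Every application below has $\deg p_k\le k$, so $N=n+L+1$ suffices there.

The first consequence is the exact trade-off between negative weight and speed.

**Theorem 2.** Let $n\ge1$, $B\ge0$ and $K:=\min\{n,\sqrt n+B\}$.

(i) There are an orthogonal matrix $T$ and a unit vector $x^0$ such that every run of Algorithm 1 with negative weight at most $B$ has $\operatorname{res}_n\ge1/(330K)$.

(ii) There are fixed coefficients with negative weight at most $B$ for which $\operatorname{res}_n\le3R/K$ on every instance of Problem 1.

*Proof.* (i) If $K=n$, use Lemma 2 with $L=n+1$. Otherwise use Theorem 1 with $D=0$ and $L=\lceil10K\rceil\le11K$.

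(ii) Put $j:=\min\{n,\lfloor2B\rfloor\}$. By Remark 1(ii), we may take $j$ Halpern steps and then stop. Lemma 1 gives $\operatorname{res}_n\le2R/(j+1)$, which suffices if $j=n$. Otherwise $j+1>2B$, and we choose whichever of this method and KM has the smaller bound. That bound $b$ satisfies $bB\le R$ and $b\sqrt n\le2R$, so $b\le3R/K$. ∎

Negative weight usually enters through anchoring or averaging. Consider
$$x^{k+1}=(1-\beta_k)\Big(x^k+\sum_{i\le k}\alpha_{k,i}v^i\Big)+\beta_ka^k,\tag{12}$$
where $\alpha_{k,i}\ge0$, $0\le\beta_k<1$ and $a^k\in\operatorname{conv}\{x^0,\dots,x^k\}$.

**Theorem 3.** Let $n\ge1$ and $0<W\le1$. Consider runs of (12) with $\prod_{k<n}(1-\beta_k)\ge W$.

(i) There are an orthogonal matrix $T$ and a unit vector $x^0$ such that every such run has
$$\operatorname{res}_n\ge\frac1{330}\max\Big\{\frac W{\sqrt n},\frac1n\Big\}.$$

(ii) One fixed method of this kind has $\operatorname{res}_n\le4R(W/\sqrt n+1/n)$ on every instance of Problem 1.

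*Proof.* (i) If the maximum is $1/n$, use Lemma 2. Otherwise take $L=\lceil10\sqrt n\rceil$ and put $W_k:=\prod_{i<k}(1-\beta_i)$. The vectors $z^k:=x^k/W_k$ satisfy
$$z^{k+1}=z^k+\sum_{i\le k}\alpha_{k,i}\frac{W_i}{W_k}\Delta z^i+\frac{\beta_k}{W_{k+1}}a^k .$$
Since $a^k$ is a nonnegative combination of $z^0,\dots,z^k$, this is (11) with $B=D=0$. Theorem 1 gives $\|v^k\|\ge W_k/(30L)\ge W/(330\sqrt n)$.

(ii) For $W=1$, use KM. For $W<1$, first take $\lfloor n/2\rfloor$ KM steps. From the point reached, take $j:=\lceil n/2\rceil$ steps of the method of Lemma 1 with $s:=jW/(1-W)$. The product of the factors $1-\beta_k$ is $s/(s+j)=W$. By Fact 1 and Lemma 1, the last residual is at most
$$\frac{2R}j+\frac{2WR}{\sqrt{\lfloor n/2\rfloor+1}}\le4R\Big(\frac1n+\frac W{\sqrt n}\Big).\qquad∎$$

A large negative weight is not sufficient by itself. For bounded steps, its range in time also matters.

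**Theorem 4.** Let $1\le\ell\le n$ be integers and let $A\ge3/2$. Consider runs of Algorithm 1 such that, for every $k$,
$$\sum_i|\alpha_{k,i}|\le A,\qquad\alpha_{k,i}\ge0\ \ (i<k-\ell),\qquad\sum_{i\ge k-\ell}\alpha_{k,i}\ge0 .$$

(i) There are an orthogonal matrix $T$ and a unit vector $x^0$ such that every such run has
$$\operatorname{res}_n\ge\frac1{330\sqrt{n(1+4\ell A^2)}}.$$

(ii) One fixed method of this kind has $\operatorname{res}_n\le5R/\sqrt{n\ell}$ on every instance of Problem 1.

*Proof.* (i) Take $T=U$ and $x^0=u$, with $L=\lceil10\sqrt{n(1+4\ell A^2)}\rceil$. For $k-\ell\le i\le k$, write $v^i=v^k-\Delta(x^k-x^i)$. Here $x^k-x^i=\sum_{j<k}c_j\Delta x^j$ with $\sum_j|c_j|\le\ell A$.

Substitution puts the run in the form (11) with $B=0$ and $D=n\ell A^2$. It is an identity between the underlying polynomials, so $\deg p_k\le k$ still holds. Theorem 1 gives the claim.

(ii) Restart Halpern's method every $\ell$ steps. This is admissible by Remark 1(ii). Within one block, indexed from zero, each $\bar u\in\operatorname{Fix}T$ satisfies
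$$(k+2)\|x^{k+1}-\bar u\|^2\le\|x^0-\bar u\|^2+(k+1)\|x^k-\bar u\|^2-\|x^{k+1}-x^0\|^2 .$$
This follows by expanding the square of the convex combination that defines $x^{k+1}$.

Sum over $k<\ell$ and use $\|x^k-x^0\|\ge k\operatorname{res}_n/2$ from Lemma 1. The result is
$$\|x^\ell-\bar u\|^2\le\|x^0-\bar u\|^2-\tfrac1{12}\ell^2\operatorname{res}_n^2 .$$
There are at least $n/(2\ell)$ complete blocks, so $\operatorname{res}_n^2\le24R^2/(n\ell)$. ∎

**Remark 2.** (i) The shift $U$ is the product of the two reflections $e_j\mapsto e_{-j}$ and $e_j\mapsto e_{1-j}$. Hence $(Id+U)/2$ is the Douglas–Rachford operator of two subspaces. Up to absolute constants, the lower bounds therefore hold for such operators, and so for firmly nonexpansive cutters.

(ii) Theorem 4 with $\ell=1$ covers the extragradient and optimistic gradient methods for $Id-T$ with bounded nonnegative step sizes.

(iii) For $B=0$, one instance serves all horizons at the cost of a logarithm. Let $(U_j,u_j)$ be given by (3) with $n=4^j$ and $L=10\cdot2^j$. Put $T:=\bigoplus_{j\ge1}U_j$ and $x^0:=(u_j/(j+1))_{j\ge1}$. Applying Theorem 1 to the first block with $4^j\ge k$ gives
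$$\|Tx^k-x^k\|\ge\frac c{\sqrt k\,\log k}\qquad(k\ge2)$$
for every run with nonnegative coefficients, where $c>0$ is absolute.

## 4 Variational Inequality Problem with Subspace Constraints

We now transfer the lower bound to projection sweeps. We use the familiar device of imitating a rotation by projections onto many nearby subspaces; see, for example, [4, 7].

**Lemma 6.** Take $N=n+L+1$, $U$ and $u$ from (3), and put $m:=10N$. There are subspaces $C_1,\dots,C_m\subset\mathbb R^{2N}$ with intersection $\{0\}$, and a point $x^0\in C_m$ with $\|x^0\|\le1$, such that $T:=\operatorname{proj}_{C_m}\cdots\operatorname{proj}_{C_1}$ satisfies
$$\|q(T)x^0\|\ge\tfrac12\|q(U)u\|$$
for every real polynomial $q$ of degree at most $n+1$.

*Proof.* Define isometries $J_j:\mathbb R^N\to\mathbb R^N\times\mathbb R^N$ by
$$J_jx:=\begin{cases}\big(\cos(j\pi/m)\,x,\ \sin(j\pi/m)\,x\big),&0\le j\le m/2,\\ \big(-\cos(j\pi/m)\,Ux,\ \sin(j\pi/m)\,x\big),&m/2\le j\le m.\end{cases}$$
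Let $C_j$ be the range of $J_j$. Then $C_{m/2}\cap C_m=\{0\}$. Since $\operatorname{proj}_{C_j}=J_jJ_j^\top$ and $J_j^\top J_{j-1}=\cos(\pi/m)Id$, we get
$$T(x,0)=(rUx,0),\qquad r:=\cos^m(\pi/m)\ge1-\frac{\pi^2}{2m}\ge1-\frac1{2N}.$$

Put $\Lambda:=\operatorname{diag}(1,r,\dots,r^{N-1})$ and $x^0:=(\Lambda u,0)$. We have $rU\Lambda x=\Lambda Ux$ whenever the last coordinate of $x$ is zero. This applies to $x=U^ju$ for all $j\le n$. Hence $q(T)x^0=(\Lambda q(U)u,0)$, and the claim follows from $r^N\ge1/2$. ∎

Consequently, the lower bounds of Theorems 2–4 hold for such sweeps with half the constants.

To treat method (2), define the scalars
$$b_{k,i}:=\mu\beta_k\prod_{j=i+1}^k\varphi_j,\qquad W_0:=1,\qquad W_{k+1}:=W_k-\sum_{i\le k}b_{k,i}W_i .$$
Thus $(W_k)$ is the sequence that (2) produces on $\mathbb R$ from the point $1$, with $F=Id$ and no constraints. It depends on neither $\lambda_k$ nor $\sigma$.

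**Theorem 5.** For every $n\ge1$, there are $m\le190n$ subspaces $C_i$ of a Euclidean space and a point $x^0$ with $\|x^0\|\le1$ that have the following property. Run (2) with $T_i=\operatorname{proj}_{C_i}$ and $F(x)=x-\theta x^0$, where $\theta\ge0$. Let $\mu$, $\beta_k$, $\varphi_k$, $\lambda_k$ and the function $\sigma$ be nonnegative and otherwise arbitrary. If $W_0,\dots,W_n$ are positive, then
$$\|Tx^k-x^k\|\ge\frac{W_k}{1000\sqrt n}\qquad(0\le k\le n).$$

*Proof.* Apply Lemma 6 with $2n$ in place of $n$ and $L:=\lceil10\sqrt{2n}\rceil\le16\sqrt n$. Then $m=10(2n+L+1)\le190n$. All vectors in (2) stay in $C_m$, so the final application of $T_m$ has no effect.

Unrolling the directions gives $y^k=x^k-\sum_{i\le k}b_{k,i}F(x^i)$. Put $z^{2k}:=x^k/W_k$ and $z^{2k+1}:=y^k/W_{k+1}$. Then
$$z^{2k+1}-z^{2k}=\frac1{W_{k+1}}\sum_{i\le k}b_{k,i}\big(W_i(z^{2k}-z^{2i})+\theta z^0\big),$$
$$z^{2k+2}-z^{2k+1}=\lambda_k\sigma(y^k)(T-Id)z^{2k+1}.$$
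Each difference $z^{2k}-z^{2i}$ is a sum of earlier increments. By induction, every increment $z^{j+1}-z^j$ is therefore a nonnegative combination of the vectors $z^i$ and $(T-Id)z^i$ with $i\le j$.

Hence $z^j=p_j(T-Id)x^0$, where the polynomials $p_j$ are as in Lemma 4 with $B=D=0$, and $\deg p_j\le j\le2n$. Theorem 1 and Lemma 6 give $\|(T-Id)z^j\|\ge1/(60L)$. Take $j=2k$ and multiply by $W_k$. ∎

**Remark 3.** (i) Suppose that $\theta=0$, $\varphi_k\equiv0$ and $\mu\beta_k<1$. Replacing $\lambda_k\sigma(y^k)$ by the constant $1/2$ gives $x^n=W_n\big((Id+T)/2\big)^nx^0$. By Fact 1, its residual is at most $2W_n/\sqrt{n+1}$. On this minimum-norm problem, no extrapolation rule therefore beats the constant step at iteration $n$ by more than an absolute factor.

(ii) The positivity assumption holds whenever $\varphi_k\le1/4$ and $\mu\beta_k\le1/4$ for all $k$. Indeed, put $\omega_0:=1$ and $\omega_{k+1}:=W_{k+1}+\varphi_{k+1}\omega_k$, so that $W_{k+1}=W_k-\mu\beta_k\omega_k$. Induction gives $0<\omega_k\le2W_k$ and $W_{k+1}\ge(1-2\mu\beta_k)W_k$. Since $1-2s\ge e^{-3s}$ on $[0,1/4]$, Theorem 5 yields
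$$\|Tx^n-x^n\|\ge\frac1{1000\sqrt n}\exp\Big(-3\mu\sum_{k<n}\beta_k\Big).$$
In this parameter range, any gain in order over $n^{-1/2}$ must come from the steps along $F$.

## 5 Conclusion

For span methods applied to nonexpansive operators, a negative weight of at most $B$ permits exactly the worst-case order $1/\min\{n,\sqrt n+B\}$. Extrapolation and nonnegative momentum leave the order $n^{-1/2}$ unchanged, whatever rule selects their parameters. The same lower bound gives the exact orders under limited anchoring and limited range, and it applies to ESCoM-CGD.

The dimension of our examples grows with $n$, and so does the number of constraints in Section 4. The results therefore do not exclude gains for a fixed number of sets or on typical instances, such as those reported in [20]. The optimal order for nonnegative methods with a fixed number of general convex constraints is not determined here.
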